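# The Outage Probability of Interference Alignment with Unknown Direct Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the real Gaussian interference channel with $K\ge3$ users and fixed, known, nonzero cross gains. The direct gains fade slowly, with a bounded, continuous and positive density, and are known only to the receivers. All users send at rate $R=\frac14\log\mathrm{SNR}-c$, where $c\ge0$.

For integer cross gains and large $R$, alignment with a single linear code has outage probability at least of order $4^{-c}$, whatever the decoder. We remove this floor by projecting a lattice code of higher dimension onto the channel inputs. At high SNR, the optimal outage probability is asymptotic to that of the interference-free channel if and only if $c\to\infty$. For three users, or for equal cross gains, a converse for arbitrary codes shows that the relative excess has exact order $2^{-2c/(K-2)}$. This holds for all rates between $\frac1{2K}\log\mathrm{SNR}$ and $\frac14\log\mathrm{SNR}$, apart from a bounded window at each end.

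For arbitrary nonzero real cross gains, the interference-free outage probability is attained asymptotically at every multiplexing gain below $1/2$.

**Index terms:** Interference channel, interference alignment, lattice codes, outage probability.

## I. Introduction

Interference alignment allows each user of a typical Gaussian interference channel to keep half of its interference-free degrees of freedom (DoF), however many users there are [2], [4]. When the gains do not vary in time, the known schemes depend on their arithmetic properties. At a given signal-to-noise ratio (SNR), a lattice scheme fails on many short intervals of direct gains. A transmitter that does not know its direct gain cannot avoid these intervals.

The natural measure of robustness is then the outage probability, that is, the probability that the direct gain falls where the code fails. Its benchmark is the outage probability $P_0$ of the same link with all interferers switched off. This paper determines how closely that benchmark can be approached when the cross gains are fixed and known.

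### A. Related Work

Lattice alignment for interference channels originates in [6]. Etkin and E. Ordentlich [3] showed that rational cross gains and irrational algebraic direct gains give $K/2$ DoF, while nonzero rational gains throughout give fewer. The value $K/2$ holds for almost all gains [4], [5]. These results do not say how large the set of bad gains must be at a given SNR.

Our starting point is the work of O. Ordentlich and Erez [1] on the *integer-interference channel*, in which all cross gains are integers. Their users share one linear code, and each receiver jointly decodes its own codeword and the aligned interference. They obtain a rate at every SNR. This rate stays below $\log q$ at a direct gain $r/q$ and dips around every such fraction.

Ordentlich, Erez and Nazer [7] later came within a constant gap of the sum capacity of the symmetric channel, outside an outage set of gains. Niesen and Maddah-Ali [8] had obtained a result of this type for the X-channel. In both works the guaranteed measure of the outage set is exponentially small in the gap but does not decrease with the SNR. Sharper rates for decoding several codewords of one lattice or linear code appear in [9], [10]. Outage exponents for two users, where alignment is not needed, were studied in [11], [12].

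Two earlier converses are close to ours. Cadambe and Jafar [13] found a relation among the gains under which three users have only one DoF. Zhu, Lim and Gastpar [14] showed that a code which is good for computing a sum cannot support multiple access on a channel that forms the same sum. Our converse determines how wide an interval around such a singular gain must be lost.

### B. Summary of Results

Write $R=\frac14\log\mathrm{SNR}-c$, and call $c$ the *back-off*. Let $P_{\rm out}$ be the smallest per-user outage probability over all codes. Throughout, $K\ge3$, the cross gains are nonzero, and the fading density is bounded, continuous and positive. For $R\ge1$ and $c\ge0$, the benchmark $P_0$ has order $\mathrm{SNR}^{-1/4}2^{-c}$.

For integer cross gains we prove the following.

1. A single linear code, as used in [1], has outage probability at least of order $4^{-c}$ under any decoder, provided that $c\geq 0$ and $R$ exceeds a constant (Proposition 1).

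2. A new coding theorem, valid at every SNR, gives
$$P_{\rm out}\le P_0\left(1+O\big(2^{-2c/(K-2)}\big)\right)$$
once $c$ exceeds an explicit constant (Theorems 1 and 3). This improves on every single linear code by a factor at least of order $2^R$.

3. If $K=3$, or if the cross gains are equal, no code improves the order of the correction term when $R$ exceeds $\frac1{2K}\log\mathrm{SNR}$ by a constant and the SNR is large. For all integer cross gains and $c\geq0$, the ratio $P_{\rm out}/P_0$ tends to one exactly when $c\to\infty$ (Theorems 2 and 3).

For real cross gains and $R=\frac d2\log\mathrm{SNR}$, we show that $P_{\rm out}/P_0\to1$ for every multiplexing gain $0<d<1/2$. For three users and $1/3<d<1/2$, we also obtain $P_{\rm out}-P_0=\mathrm{SNR}^{-(2-3d)/2+o(1)}$ (Corollary 2).

Several tools are borrowed. Projections of bounded parts of lattices are familiar from cut-and-project sets [15] and from the multilayer constellations of [4]. Gaussian sampling from random lattice cosets follows [16], [17]. Sorting error events by linear dependence follows [1]. The use of monomials in the cross gains comes from [2], [4].

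Section II fixes notation. Section III proves the coding theorem and Section IV the converse bounds. Section V combines them. Section VI treats non-integer cross gains, and Section VII concludes.

## II. Notational Conventions

Logarithms are to base 2, vectors are in boldface, and $\sigma=\mathrm{SNR}^{-1/2}$. The standard Gaussian density, in any dimension, is $\phi$. "With high probability" refers to block length $n\to\infty$ at a fixed SNR.

In statements about outage probability, unspecified constants depend only on the cross gains and the fading density, unless stated otherwise. We write $x\asymp y$ if $x/y$ lies between two positive constants.

We repeatedly use the fact that a ball of radius $\rho$ in $\mathbb R^k$ has volume at most
$$(2\pi e\rho^2/k)^{k/2}.\tag{1}$$

## III. An Achievable Rate with Unknown Direct Gains

### A. Problem statement

Receiver $j\in\{1,\dots,K\}$ observes
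$$Y_j=h_jX_j+\sum_{k\ne j}a_{jk}X_k+Z_j,$$
where the noise is i.i.d. $\mathcal N(0,\sigma^2)$. The cross gains $a_{jk}\neq0$ are known to everyone. The direct gain $h_j$ is constant during transmission, has density $f$, and is known only to receiver $j$. We assume that $f$ is bounded, continuous and everywhere positive, as a Gaussian density is. Put
$$A_j=\sum_{k\ne j}a_{jk}^2,\qquad A=\max_jA_j .$$

A *scheme* of rate $R>0$ is a sequence of $K$-tuples of encoders whose block lengths $n$ tend to infinity. Each user has $2^{nR+o(n)}$ equally likely messages, the messages are independent, and $\mathbb E\|\mathbf X_k\|^2\le n$. The encoders do not depend on the direct gains.

The *outage set* $\mathcal O_j$ consists of those $h$ for which the error probability of the best decoder at receiver $j$, given $h_j=h$, does not tend to zero. Define
$$P_{\rm out}=\inf_{\text{schemes of rate }R}\ \max_j\ \Pr(h_j\in\mathcal O_j).$$
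Without interference, the corresponding quantity is
$$P_0=\Pr(|h_j|<h_R),\qquad h_R=\sigma\sqrt{2^{2R}-1}.$$
Note that
$$P_0\asymp\sigma2^R=\mathrm{SNR}^{-1/4}2^{-c}\qquad\text{for }1\le R\le\tfrac14\log\mathrm{SNR}.\tag{2}$$

### B. Main result and discussion

**Theorem 1 (Projected lattice codes).** *Let the cross gains be nonzero integers. Fix the SNR, a rate $R>0$, and real numbers $m\ge1$ and $0\le b\le R$. There is a scheme of rate $R$ such that, for each $j$, almost every $h$ satisfying the following conditions lies outside $\mathcal O_j$:*
$$R<\tfrac12\log(1+h^2\mathrm{SNR}),\tag{3}$$
$$2R+(K-2)b<\tfrac12\log\big(1+(h^2+A_j)\mathrm{SNR}\big)-\tfrac m2\log A_j,\tag{4}$$
*and, for all coprime integers $r\neq0$ and $q\ge1$,*
$$R-b<\tfrac{m-1}2\log N+\tfrac12\log\big(N+(qh-r)^2\mathrm{SNR}\big),\tag{5}$$
*where $N=N(r,q)=q^2+r^2/A_j$.*

**Discussion.** The code is built in dimension about $mn$, and only $n$ coordinates are sent. Of the $R$ bits per channel use, $b$ bits select a random coset of the lattice.

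Condition (3) is the interference-free capacity constraint, with no loss. Condition (5) describes the dips at rational gains. When $m=1$ and $b=0$, it limits the rate at $h=r/q$ to about $\log q$, as in [1]. In general the limit is at least $b+m\log q$, and (5) can fail only if
$$\Big|h-\frac rq\Big|\le\frac{\sigma2^{R-b}}{q\,N^{(m-1)/2}}.\tag{6}$$
For $m>2$ these widths are summable over all fractions. By (4), this choice of $m$ costs only a constant number of bits. Any remaining back-off can be spent on $b$, which narrows all the dips at once.

### C. Proof of Theorem 1

We use the following mean value formulas.

**Lemma 1 (Siegel [18], Rogers [19]).** *Let $M\ge3$, and draw $\Lambda$ from the $\mathrm{SL}_M(\mathbb R)$-invariant probability measure on lattices of covolume $V$ in $\mathbb R^M$. For nonnegative Borel functions $F$ and $G$,*
$$\mathbb E\sum_{\mathbf u\in\Lambda\setminus\{0\}}F(\mathbf u)=\frac1V\int F,\qquad 
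\mathbb E\sum_{\substack{\mathbf u,\mathbf s\in\Lambda\\ \text{linearly independent}}}G(\mathbf u,\mathbf s)=\frac1{V^2}\iint G .$$

*Construction of the ensemble.* Set
$$M=\lceil mn\rceil,\quad B=\lceil2^{nb}\rceil,\quad J=\lceil2^{n(R-b)}\rceil,\quad V=(2\pi e)^{M/2}J^{-1}2^{-n^{3/4}},$$
and draw $\Lambda$ as in Lemma 1. For a coset $T\in\mathbb R^M/\Lambda$, write $\phi(T)=\sum_{\mathbf u\in T}\phi(\mathbf u)$. This is the density of the coset of a standard Gaussian vector, on a torus of volume $V$.

Given $\Lambda$, each user $k$ independently draws $B$ independent cosets $T_{k,i}$ from this density. From each coset $T=T_{k,i}$ it draws $J$ independent points $\mathbf U_{k,i,l}$, choosing $\mathbf u\in T$ with probability $\phi(\mathbf u)/\phi(T)$. Given $\Lambda$, each of these points is therefore a standard Gaussian vector.

*Encoding.* Let $\Pi:\mathbb R^M\to\mathbb R^n$ keep the first $n$ coordinates. To send the message $(i,l)$, user $k$ transmits $\Pi\mathbf U_{k,i,l}$. We enforce the power constraint at the end of the proof.

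*Decoding.* Call a coset $T$ *regular* if $\phi(T)\le n/V$. A *candidate* at receiver $j$ is a pair
$$\mathbf u'\in T_{j,i_j},\qquad \mathbf s'\in\sum_{k\ne j}a_{jk}T_{k,i_k},$$
where all $K$ cosets $T_{k,i_k}$ are regular and the sum is taken in the group $\mathbb R^M/\Lambda$. The receiver finds the candidate that minimizes
$$\|\mathbf u'\|^2+\frac{\|\mathbf s'\|^2}{A_j}+\frac{\|\mathbf y_j-\Pi(h\mathbf u'+\mathbf s')\|^2}{\sigma^2}.\tag{7}$$
It outputs the message whose point is $\mathbf u'$, and declares an error if that message is missing or not unique.

*Analysis of error probability.* Fix $j$ and a gain $h$ satisfying (3)–(5). By symmetry, assume that every user sends the message $(1,1)$. Write $\mathbf U_k=\mathbf U_{k,1,1}$ and $\mathbf S=\sum_{k\ne j}a_{jk}\mathbf U_k$. The $\mathbf U_k$ are independent standard Gaussian vectors. They are jointly independent of $\Lambda$ and the cosets with index other than 1.

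We first check that the true pair is a candidate and determines the message. With high probability $\|\mathbf U_k\|^2\ge M-n^{2/3}$, and then
$$\phi(\mathbf U_k)\le\frac{2^{n^{2/3}-n^{3/4}}}{JV}.\tag{8}$$
By Lemma 1, the other terms of $\phi(T_{k,1})=\phi(\mathbf U_k+\Lambda)$ have total mean $1/V$. Markov's inequality shows that all the cosets $T_{k,1}$ are regular with high probability.

Since the torus has volume $V$, we also have $\phi(T_{j,1})\ge1/(nV)$ with probability at least $1-1/n$. On this event and (8), the conditional probability that another point drawn from $T_{j,1}$ equals $\mathbf U_j$ is at most
$$J\phi(\mathbf U_j)/\phi(T_{j,1})\le n2^{n^{2/3}-n^{3/4}}\to0 .$$
Cosets with different indices are almost surely distinct. It therefore suffices to recover $\mathbf U_j$.

Define
$$\boldsymbol\xi=\Big(\mathbf U_j,\frac{\mathbf S}{\sqrt{A_j}},\frac{\mathbf Z_j}\sigma\Big),\qquad
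\Psi(\mathbf u,\mathbf s)=\Big(\mathbf u,\frac{\mathbf s}{\sqrt{A_j}},-\frac{\Pi(h\mathbf u+\mathbf s)}\sigma\Big).$$
The vector $\boldsymbol\xi$ is standard Gaussian in $\mathbb R^{2M+n}$. The metric (7) of $(\mathbf U_j+\mathbf u,\mathbf S+\mathbf s)$ equals $\|\boldsymbol\xi+\Psi(\mathbf u,\mathbf s)\|^2$. Thus an error requires a candidate with $\mathbf u\ne0$ and with $(\mathbf u,\mathbf s)$ in
$$\mathcal E=\{(\mathbf u,\mathbf s):\|\boldsymbol\xi+\Psi(\mathbf u,\mathbf s)\|\le\|\boldsymbol\xi\|\}.$$
We also need the slices $\mathcal E_{r,q}=\{\mathbf w:(q\mathbf w,-r\mathbf w)\in\mathcal E\}$ for coprime $r,q$ with $q\geq1$, now including $(r,q)=(0,1)$.

For an injective linear map $\Psi_0$, the set $\{\mathbf w:\|\boldsymbol\xi+\Psi_0\mathbf w\|\le\|\boldsymbol\xi\|\}$ is the preimage of a ball in the range of $\Psi_0$. The radius of that ball is the length of the projection of $\boldsymbol\xi$ onto the range. The volume of the set is the volume of the ball divided by $\sqrt{\det\Psi_0^{\mathsf T}\Psi_0}$. For $\Psi$ and for $\mathbf w\mapsto\Psi(q\mathbf w,-r\mathbf w)$, these Gram determinants factor over the coordinates and equal, respectively,
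$$\mathsf G=A_j^{-M}\big(1+(h^2+A_j)\mathrm{SNR}\big)^n,\qquad 
\mathsf G_{r,q}=N^{M-n}\big(N+(qh-r)^2\mathrm{SNR}\big)^n.$$

Let $N_0=12\cdot4^R$. With high probability, the squared radius is at most $2M+n^{2/3}$ for $\mathcal E$, and at most $M+n^{2/3}$ for each of the finitely many slices with $N\le N_0$. The squared radius of every other slice is then at most $3M$. By (1),
$$\frac{\operatorname{vol}\mathcal E}{V^2}\le\frac{2^{2n(R-b)+o(n)}}{\sqrt{\mathsf G}},\qquad
\frac{\operatorname{vol}\mathcal E_{r,q}}{V}\le2^{n(R-b)+o(n)}\begin{cases}\mathsf G_{r,q}^{-1/2},&N\le N_0,\\ (3/N)^{M/2},&N>N_0,\end{cases}\tag{9}$$
uniformly in $r$ and $q$. Condition on values of $\mathbf U_1,\dots,\mathbf U_K,\mathbf Z_j$ for which (9) holds. This does not change the law of $\Lambda$ or of the unused cosets.

Call the coset of $\mathbf u'$ *wrong* if $i_j\ne1$. Call the coset of $\mathbf s'$ wrong if $i_k\ne1$ for some $k\ne j$. Restricted to regular values, the law of an unused $T_{k,i}$ is at most $n$ times the uniform law on the torus. Translations and multiplication by a nonzero integer preserve the uniform law. Hence, given $\Lambda$, a wrong coset contributes to any fixed set $\mathcal D$ an expected number of candidate points that is at most
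$$n\operatorname{vol}(\mathcal D)/V.\tag{10}$$
We now bound the expected number of candidates that cause an error.

*Case A: neither coset is wrong, and $\mathbf u,\mathbf s$ are linearly dependent.* Here $(\mathbf u,\mathbf s)=(q\mathbf w,-r\mathbf w)$ for some nonzero $\mathbf w\in\Lambda$ and coprime $r,q$ with $q\geq 1$. By Lemma 1, the expected number is at most $\sum_{r,q}\operatorname{vol}(\mathcal E_{r,q})/V$. Each term with $N\le N_0$ tends to zero, by (5) if $r\ne0$ and by (3) if $r=0$. The remaining terms sum to at most
$$2^{nR+o(n)}\big(4^{-R-1}\big)^{M/2-2}\sum_{r,q}(3/N)^2.$$
This tends to zero because the series converges and $M\ge n$.

*Case B: only the coset of $\mathbf u'$ is wrong, and $\mathbf s=0$.* By (9) and (10), the expected number is at most
$$Bn\operatorname{vol}(\mathcal E_{0,1})/V\le2^{nR+o(n)}(1+h^2\mathrm{SNR})^{-n/2}.$$
This tends to zero by (3).

*Case C: all other candidates.* Fix $(i_1,\dots,i_K)$. There are three possibilities.

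- If neither coset is wrong, then $\mathbf u,\mathbf s$ are linearly independent lattice vectors. Apply the second formula of Lemma 1.
- If exactly one coset is wrong, the difference in the other component is a nonzero lattice vector. Apply (10) to the sections of $\mathcal E$, and then the first formula of Lemma 1.
- If both cosets are wrong, they involve different users and are independent given $\Lambda$. Apply (10) twice.

In each case the expected number is at most $n^2\operatorname{vol}(\mathcal E)/V^2$. Summing over the $B^K$ index choices gives
$$2^{n(2R+(K-2)b)+o(n)}/\sqrt{\mathsf G},$$
which tends to zero by (4).

*Selection of a scheme.* Replace every codeword of energy above $n+n^{2/3}$ by zero, and append $\lceil n^{2/3}\rceil$ zeros to all codewords. This enforces the power constraint, preserves the limiting rate, and adds $o(1)$ to the average error probability.

Integrate the error probability of receiver $j$ against a Gaussian measure over the gains satisfying (3)–(5), and sum over $j$. By dominated convergence, the ensemble average of this sum tends to zero. The sum therefore tends to zero for some sequence of deterministic codes. Along a subsequence, the error probabilities tend to zero at almost every such gain. ∎

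## IV. Unavoidable Outage

Fix a scheme with transmitted vectors $\mathbf X_k$, and let $\mathbf S_j=\sum_{k\ne j}a_{jk}\mathbf X_k$. For a random vector $\mathbf W\in\mathbb R^n$ taking finitely many values, put
$$\Phi(\mathbf W)=\tfrac1nI(\mathbf W;\mathbf W+\mathbf Z),$$
where $\mathbf Z\sim\mathcal N(0,\sigma^2I)$ is independent of $\mathbf W$. We use three standard properties. The second is the submodularity of the entropy of sums [20].

**Lemma 2.**

*(a) If $|\lambda|\ge1$, then $\Phi(\mathbf W)\le\Phi(\lambda\mathbf W)\le\Phi(\mathbf W)+\log|\lambda|$.*

*(b) For independent $\mathbf W_1,\mathbf W_2,\mathbf W_3$,*
$$0\le\Phi(\mathbf W_1+\mathbf W_2+\mathbf W_3)-\Phi(\mathbf W_2+\mathbf W_3)\le\Phi(\mathbf W_1+\mathbf W_2)-\Phi(\mathbf W_2).$$

*(c) If $\mathbb E\|\mathbf W'-\mathbf W\|^2\le n\tau^2$, with arbitrary dependence, then $\Phi(\mathbf W')\le\Phi(\mathbf W)+\frac12\log(2+\tau^2\mathrm{SNR})$.*

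*Proof.* See Appendix I. ∎

By Fano's inequality and part (b), every $h\notin\mathcal O_j$ satisfies
$$R-o(1)\le\Phi(h\mathbf X_j+\mathbf S_j)-\Phi(\mathbf S_j)\le\Phi(h\mathbf X_j).\tag{11}$$
In particular, every $\mathcal O_j$ contains $(-h_R,h_R)$.

### A. Arbitrary codes

In this subsection the cross gains are any nonzero real numbers. Define
$$\alpha=\min_{j\ne k}|a_{jk}|,\qquad\lambda=\frac{a_{32}}{a_{12}},\qquad h^*=\lambda a_{13},\qquad\Gamma=\tfrac12\log(1+2A\,\mathrm{SNR})-2R.$$
Let $\Delta=\Gamma/(K-2)$ if all cross gains are equal, and $\Delta=\Gamma+\big|\log|\lambda|\big|$ otherwise.

**Theorem 2.** *For every scheme of rate $R$, some $\mathcal O_j$ contains either $[-\alpha,\alpha]$ or the set*
$$\big\{h:\ 2+(h-h^*)^2\mathrm{SNR}<2^{2(R-\Delta)}\big\}.\tag{12}$$

*Proof.* Suppose that no outage set contains $[-\alpha,\alpha]$. Choose $h_1\notin\mathcal O_1$ and $h_2\notin\mathcal O_2$ in this interval. By (11) and the Gaussian bound on entropy,
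$$\Phi(\mathbf S_1)\le\tfrac12\log(1+2A\,\mathrm{SNR})-R+o(1).$$
By (11) and Lemma 2(a), $\Phi(a_{12}\mathbf X_2)\ge\Phi(h_2\mathbf X_2)\ge R-o(1)$. Hence
$$\Phi(\mathbf S_1)-\Phi(a_{12}\mathbf X_2)\le\Gamma+o(1).\tag{13}$$

We claim that for some $j$, along infinitely many block lengths,
$$\Phi(h^*\mathbf X_j+\mathbf S_j)-\Phi(\mathbf S_j)\le\Delta+o(1).\tag{14}$$

Suppose first that all cross gains equal $a$, so that $h^*=a$. The left side of (13) is the telescoping sum
$$\sum_{j=3}^K\Big[\Phi\big(a(\mathbf X_2+\dots+\mathbf X_j)\big)-\Phi\big(a(\mathbf X_2+\dots+\mathbf X_{j-1})\big)\Big].$$
By Lemma 2(b), its $j$th term is at least $\Phi(a\mathbf X_j+\mathbf S_j)-\Phi(\mathbf S_j)$. At each block length, one of the $K-2$ terms is at most $\Gamma/(K-2)+o(1)$. Some index occurs infinitely often, which gives (14).

For general cross gains take $j=3$. Parts (b), (a) and again (b) of Lemma 2 give
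$$\begin{aligned}\Phi(h^*\mathbf X_3+\mathbf S_3)-\Phi(\mathbf S_3)&\le\Phi\big(\lambda(a_{13}\mathbf X_3+a_{12}\mathbf X_2)\big)-\Phi(\lambda a_{12}\mathbf X_2)\\
&\le\Phi(a_{13}\mathbf X_3+a_{12}\mathbf X_2)-\Phi(a_{12}\mathbf X_2)+\big|\log|\lambda|\big|\\
&\le\Phi(\mathbf S_1)-\Phi(a_{12}\mathbf X_2)+\big|\log|\lambda|\big|.\end{aligned}$$
Thus (14) again follows from (13).

Finally, let $h\notin\mathcal O_j$. Combining (11), Lemma 2(c) and (14) gives
$$R\le\Delta+\tfrac12\log\big(2+(h-h^*)^2\mathrm{SNR}\big),$$
so $h$ is not in the set (12). ∎

**Corollary 1.** *Let $\theta=1/(K-2)$ if $K=3$ or all cross gains are equal, and let $\theta=1$ otherwise. There are constants $c_1,\kappa>0$ such that, for all sufficiently large SNR,*
$$P_{\rm out}-P_0\ge\kappa\,\sigma2^{R-2\theta c}\qquad\text{whenever }c\ge0\text{ and }R-2\theta c\ge c_1 .$$

*Proof.* For $\mathrm{SNR}\ge1$ we have $\Gamma\le2c+\frac12\log(1+2A)$. Hence $2^{R-\Delta}\ge x:=\kappa_12^{R-2\theta c}$ for a constant $\kappa_1\in(0,1]$. Choose $c_1$ so that $x\ge2$. Then (12) contains the interval $|h-h^*|\le\sigma x/2$.

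Both $\sigma x$ and $h_R$ are at most $\mathrm{SNR}^{-1/4}$, and $h^*\ne0$. At large SNR this interval is therefore disjoint from $(-h_R,h_R)$, and its probability has order $\sigma x$. In the other alternative of Theorem 2, the outage probability exceeds a positive constant, while $P_0$ and $\sigma x$ tend to zero uniformly. ∎

For $K=3$, the proof of Theorem 2 shows that $(R,R,R)$ lies outside the capacity region whenever $|h_1|,|h_2|\le\alpha$ and $h_3$ lies in (12). Under the same power constraint, revealing the direct gains to the transmitters would not remove this outage event.

### B. A single linear code

A linear code in the sense of [1] is a finite subgroup of the cube $[-\sqrt3,\sqrt3)^n$ under addition modulo $\sqrt{12}$. The next result shows that its sensitivity to the direct gain cannot be cured by a better decoder or a tighter analysis.

**Proposition 1.** *Let the cross gains be nonzero integers, and let $\log(4+2A)\le R\le\frac14\log\mathrm{SNR}$. There is a constant $\kappa>0$ such that every scheme of rate $R$ in which all users share one linear code satisfies*
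$$\max_j\Pr(h_j\in\mathcal O_j)\ge\kappa\,\sigma4^R=\kappa\,4^{-c}.$$

*Proof.* If $\mathcal O_2\supseteq[-1,1]$ there is nothing to prove. Otherwise, (11) and Lemma 2 give $\Phi(\mathbf S_1)\ge\Phi(a_{12}\mathbf X_2)\ge R-o(1)$.

Let $\mathcal C$ be the code. The lattice $\mathcal C+\sqrt{12}\,\mathbb Z^n$ has $|\mathcal C|$ points in each translate of the cube. For $1\le r\le q$, the vector $r\mathbf X_1+q\mathbf S_1$ belongs to this lattice. Since $\sum_k|a_{1k}|\le A$, its possible values are covered by $(q(2+A))^n$ translates of the cube. Consequently,
$$\Phi\big(\tfrac rq\mathbf X_1+\mathbf S_1\big)\le R+\log(q(2+A))+o(1).$$
Put $Q=2^R/(4+2A)\geq 1$. By (11) and Lemma 2(c), every $h\notin\mathcal O_1$ satisfies
$$2Q\le q\sqrt{2+(h-r/q)^2\mathrm{SNR}}.$$
This inequality fails when $q\le Q$ and $|h-r/q|\le\sigma Q/q$.

Distinct reduced fractions differ by at least $1/(qq')$, and $2\sigma Q^2<1$. The resulting intervals are therefore disjoint. They lie in $[-1,2]$, and their total length is
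$$2\sigma Q\sum_{q\le Q}\frac{\varphi(q)}{q}\asymp\sigma Q^2,$$
where $\varphi$ is Euler's function. ∎

## V. Outage Probability of the Integer-Interference Channel

Define
$$\varepsilon_R=\sigma2^R\cdot2^{-2c/(K-2)}.$$

**Theorem 3.** *Let the cross gains be nonzero integers.*

*(a) If $R\le\frac1{2K}\log\mathrm{SNR}$, then $P_{\rm out}=P_0$. If $c\ge\frac12\log A$, then*
$$P_0\le P_{\rm out}\le P_0+11A^{3/2}\|f\|_\infty\,\varepsilon_R .$$
*Both statements hold at every SNR.*

*(b) Suppose that $K=3$ or that all cross gains are equal. For all sufficiently large SNR,*
$$\frac{P_{\rm out}}{P_0}-1\asymp2^{-2c/(K-2)}$$
*uniformly over $\frac1{2K}\log\mathrm{SNR}+c_1\le R\le\frac14\log\mathrm{SNR}-\frac12\log A$, with $c_1$ as in Corollary 1.*

*(c) Let $\mathrm{SNR}\to\infty$, with $R$ varying in $(0,\frac14\log\mathrm{SNR}]$. Then $P_{\rm out}/P_0\to1$ if and only if $c\to\infty$.*

*(d) Let $\mathrm{SNR}\to\infty$ with $c$ fixed. If $c>0$, then $P_{\rm out}\to0$. If $c<0$ and some cross gain is $\pm1$, then $P_{\rm out}$ stays bounded away from zero.*

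*Proof.* (a) For the first statement, take $m=1$ and $b=R$ in Theorem 1. Conditions (4) and (5) then hold for every $h$.

For the second, take
$$m=3,\qquad b=\min\Big\{R,\ \frac{2c-\log A}{K-2}\Big\}.$$
The right side of (4) exceeds $\frac12\log\mathrm{SNR}-\log A$, so (4) holds for every $h$. If $b=R$, so does (5). Otherwise, by (6), the gains violating (5) have Lebesgue measure at most
$$2\sigma2^{R-b}\sum_{q\ge1}\frac1q\sum_{r\ne0}\frac1{q^2+r^2/A}\le2\sigma2^{R-b}\sum_{q\ge1}\frac{\pi\sqrt A}{q^2}\le11\sqrt A\,\sigma2^{R-b}.\tag{15}$$
Since $2^{-b}\le A\,2^{-2c/(K-2)}$, the bound follows.

(b) We have
$$R-\frac{2c}{K-2}=\frac{KR-\frac12\log\mathrm{SNR}}{K-2}\ge c_1.$$
Now combine (a), Corollary 1 and (2).

(c) If $c\to\infty$, use the first statement of (a) when $R\le\frac1{2K}\log\mathrm{SNR}$, and the second statement with (2) otherwise. If $c$ is bounded along a subsequence, Corollary 1 and (2) keep $P_{\rm out}/P_0-1$ bounded away from zero along it.

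(d) For $c>0$, take $b=0$ and $m\in(1,2)$ with $(m-1)\log A\le4c$. Then (4) holds for every $h$. Put $Q=2^{R/m}$. Condition (5) can fail only if $N\le Q^2$, so that $q\le Q$ and $|r|\le\sqrt A\,Q$. Using $N\ge r^2/A$ in (6), the total length of these intervals is
$$O(\sigma Q^2\log Q)=O\big(\sigma^{1-1/m}\log\mathrm{SNR}\big)\to0,$$
with constants that also depend on $m$. Since $P_0\to0$, the first claim follows.

For $c<0$, let $|a_{jk}|=1$. Either $\mathcal O_k\supseteq[-1,1]$, or $\Phi(a_{jk}\mathbf X_k)\ge R-o(1)$. In the latter case, (11) and Lemma 2(b) show that every $h\notin\mathcal O_j$ satisfies
$$2R-o(1)\le\Phi(h\mathbf X_j+a_{jk}\mathbf X_k)\le\tfrac12\log\big(1+(1+h^2)\mathrm{SNR}\big).$$
Thus $\mathcal O_j$ contains all $h$ with $h^2<2^{-4c}-1-\sigma^2$. ∎

*Example.* Take three users with unit cross gains, so that $A=2$, and back off by half a bit. By (15), each outage set can be given Lebesgue measure at most $13\,\mathrm{SNR}^{-1/4}$ on the whole real line. At the same rate, the outage probability of a single linear code stays bounded away from zero as the SNR grows. Throughout the range of part (b), $P_0\asymp\mathrm{SNR}^{-1/4}2^{-c}$, and the optimal excess $P_{\rm out}-P_0$ has order $\mathrm{SNR}^{-1/4}8^{-c}$.

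## VI. Non-Integer Interference Channels

With real cross gains the interference no longer stays in one lattice. At the price of an arbitrarily small fraction of the rate, the additional outage can still be confined to a fixed finite number of short intervals.

**Theorem 4.** *Let the cross gains be nonzero real numbers, and let $\eta>0$. There are a constant $C$ and a finite set $\mathcal H\subset\mathbb R$, depending only on $\eta$ and the cross gains, with the following property. If $0\le b\le R$ and*
$$(2+\eta)R+(K-2)b\le\tfrac12\log\mathrm{SNR}-C,\tag{16}$$
*then some scheme of rate $R$ has all its outage sets contained, up to null sets, in*
$$[-h_R,h_R]\ \cup\ \big\{h:\operatorname{dist}(h,\mathcal H)\le C\sigma2^{R-b}\big\}.\tag{17}$$

**Corollary 2.** *Let the cross gains be nonzero real numbers, and let $R=\frac d2\log\mathrm{SNR}$ with $0<d<1/2$ fixed. Then $P_{\rm out}/P_0\to1$ as $\mathrm{SNR}\to\infty$. If $d>1/K$, then*
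$$P_{\rm out}-P_0\le\mathrm{SNR}^{-\frac{K-1-Kd}{2(K-2)}+o(1)},$$
*and this exponent is exact when $K=3$ or all cross gains are equal.*

*Proof.* Take $\eta<(1-2d)/d$ and $b=\min\{R,(2c-\eta R-C)/(K-2)\}$. Then $b\to\infty$, and Theorem 4 gives $P_{\rm out}-P_0=O(\sigma2^{R-b})=o(P_0)$.

For $d>1/K$, the second term attains the minimum, so the excess is $O(\varepsilon_R2^{\eta R})$ with a constant depending on $\eta$. Here $\varepsilon_R=\mathrm{SNR}^{-(K-1-Kd)/(2(K-2))}$, and $\eta$ is arbitrarily small. The matching lower bound is Corollary 1. ∎

The proof of Theorem 4 replaces the lattice by a finite set whose weighted sums are few and well separated.

**Lemma 3.** *There are $\Omega>1$, $\kappa\in(0,\alpha]$ and a finite set $\mathcal H$, depending only on $\eta$ and the cross gains, such that for all large $M$ some $\mathcal U\subset[-1,1]^M$ has the following properties. With $\mathcal V_j=\{\sum_{k\ne j}a_{jk}\mathbf u_k:\mathbf u_k\in\mathcal U\}$:*

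*(a) $|\mathcal U|\ge\Omega^M$ and $|\mathcal V_j|\le\Omega^{(1+\eta)M}$.*

*(b) Distinct elements of $\mathcal V_j$ are at distance at least $\kappa\sqrt M$.*

*(c) For distinct $\mathbf u,\mathbf u'\in\mathcal U$, any $\mathbf v,\mathbf v'\in\mathcal V_j$ and any real $h$,*
$$\|h(\mathbf u'-\mathbf u)+\mathbf v'-\mathbf v\|\ge\kappa\sqrt M\operatorname{dist}(h,\mathcal H).$$

*Proof.* See Appendix II. ∎

*Proof of Theorem 4.*

*Construction of the ensemble.* Let $B=\lceil2^{nb}\rceil$ and $J=\lceil2^{n(R-b)}\rceil$. Let $M$ be the least integer with $\Omega^M\ge8^nJ$. Draw an $n\times M$ matrix $\Theta$ with i.i.d. $\mathcal N(0,1/M)$ entries.

For each user $k$ and each $i\le B$, form a *center*
$$\mathbf T_{k,i}=\mathbf G_{k,i}+\Theta\tilde{\mathbf U}_{k,i},$$
where $\mathbf G_{k,i}$ is standard Gaussian, $\tilde{\mathbf U}_{k,i}$ is uniform on $\mathcal U$, and all these draws are independent. Given $\Theta$, a center has density
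$$p(\mathbf t)=|\mathcal U|^{-1}\sum_{\mathbf u\in\mathcal U}\phi(\mathbf t-\Theta\mathbf u).$$
For each center $\mathbf t=\mathbf T_{k,i}$, draw $J$ independent *labels* $\mathbf U_{k,i,l}$ from the posterior distribution
$$p(\mathbf u\mid\mathbf t)=\frac{\phi(\mathbf t-\Theta\mathbf u)}{|\mathcal U|\,p(\mathbf t)}.$$

*Encoding.* The codeword for message $(i,l)$ is $\mathbf T_{k,i}-\Theta\mathbf U_{k,i,l}$. Given $\Theta$, a codeword and its label have the same joint law as $(\mathbf G_{k,i},\tilde{\mathbf U}_{k,i})$. Hence, if we take one codeword and its label from each of several centers, the codewords are standard Gaussian and the labels are uniform. All of them, together with $\Theta$, are mutually independent.

*Decoding.* Receiver $j$ minimizes the norm of the residual
$$\mathbf y_j-h\mathbf x'-\sum_{k\ne j}a_{jk}\mathbf T_{k,i_k}+\Theta\mathbf v'.$$
The minimum is over its own messages $(i_j,l)$, with codeword $\mathbf x'$, over the indices $i_k$, and over $\mathbf v'\in\mathcal V_j$.

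*Analysis of error probability.* Fix $h$ outside (17), and let every user send $(1,1)$. Let $\mathbf X$ and $\mathbf U$ be the codeword and label of user $j$, and put $\mathbf V=\sum_{k\ne j}a_{jk}\mathbf U_{k,1,1}$.

The true residual is $\mathbf Z_j$, whose norm is at most $2\sigma\sqrt n$ with high probability. Call a residual *small* if its norm is at most $2\sigma\sqrt n$. By (1), a residual with an independent $\mathcal N(0,\tau^2I)$ summand is small with probability at most
$$(4\sigma/\tau)^n.\tag{18}$$
There are four kinds of competitors carrying a wrong message.

*Case A: $i_k\ne1$ for some $k\ne j$.* The residual has the independent summand $-a_{jk}\mathbf G_{k,i_k}$. It is small with probability at most $(4\sigma/\kappa)^n$.

In the remaining cases $i_k=1$ for all $k\ne j$.

*Case B: $i_j\ne1$ and $\mathbf v'\ne\mathbf V$.* The residual is $\mathbf Z_j+h(\mathbf X-\mathbf x')+\Theta(\mathbf v'-\mathbf V)$, and $\Theta$ is independent of $(\mathbf Z_j,\mathbf X,\mathbf x',\mathbf V)$. By Lemma 3(b) and (18), it is small with probability at most $(4\sigma/\kappa)^n$.

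*Case C: $i_j\ne1$ and $\mathbf v'=\mathbf V$.* The residual is $\mathbf Z_j+h(\mathbf X-\mathbf x')$, where $\mathbf x'$ is standard Gaussian and independent of $(\mathbf X,\mathbf Z_j)$. This is the error event of Gaussian random coding on a point-to-point channel, whose analysis needs only this pairwise independence. Since $|h|>h_R$, the probability that any such competitor does at least as well as the true one tends to zero.

*Case D: $i_j=1$ and $l\ne1$.* If the competing label is $\mathbf u'$, the residual is
$$\mathbf Z_j+\Theta\big(h(\mathbf u'-\mathbf U)+\mathbf v'-\mathbf V\big).\tag{19}$$
The label depends on $\Theta$, so we first remove this dependence. With high probability $\|\mathbf T_{j,1}\|\le2\sqrt n$. By (1), it follows that $p(\mathbf T_{j,1})\ge n^{-1}(8\pi e)^{-n/2}$ with high probability. On that event, for large $n$,
$$p(\mathbf u'\mid\mathbf T_{j,1})\le4^n/|\mathcal U|\qquad\text{for all }\mathbf u'\in\mathcal U.$$
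At the cost of a factor $4^n$ in the union bound, we may therefore treat $\mathbf u'$ as uniform and independent of everything else.

Such a label equals $\mathbf U$ with probability $1/|\mathcal U|$. Otherwise, by Lemma 3(b), the vector multiplying $\Theta$ in (19) has norm below $\kappa\sqrt M/2$ for at most one $\mathbf v'$. For that $\mathbf v'$, use Lemma 3(c). Since $\Theta$ is independent of $(\mathbf Z_j,\mathbf U,\mathbf V)$, (18) bounds the contribution of this case by
$$4^nJ\left[\frac1{|\mathcal U|}+\Big(\frac{4\sigma}{\kappa\operatorname{dist}(h,\mathcal H)}\Big)^n+|\mathcal V_j|\Big(\frac{8\sigma}\kappa\Big)^n\right].$$

The first term is at most $2^{-n}$. The second tends to zero if $C\ge16/\kappa$. The third, together with Cases A and B, is at most $2B^KJ|\mathcal V_j|(32\sigma/\kappa)^n$. By Lemma 3(a), the exponential rate of this quantity is at most
$$(2+\eta)R+(K-2)b+3(1+\eta)+\log(32/\kappa)-\tfrac12\log\mathrm{SNR}.$$
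This is negative by (16) when $C$ is large enough. A deterministic scheme is now selected as in Theorem 1. ∎

## VII. Concluding Remarks

The outage floor of alignment with a single linear code comes from the code, and other codes avoid it. With exactly known cross gains, every user can asymptotically attain its interference-free outage probability at any multiplexing gain below one half. No transmitter needs to know a direct gain. The remaining cost of interference is a second-order term. For three users or equal cross gains, we determined it up to constant factors when the cross gains are integers, and in exponent when they are real.

For $K\ge4$ and unequal integer cross gains, our bounds on the relative excess do not match. The upper bound decays as $2^{-2c/(K-2)}$ and the lower bound as $2^{-2c}$. The codes are also random and their block length tends to infinity, so explicit short codes with comparable outage sets remain to be found.

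## Appendix I: Proof of Lemma 2

Let $H$ denote differential entropy, so that $n\Phi(\mathbf W)=H(\mathbf W+\mathbf Z)-H(\mathbf Z)$.

(a) For $|\lambda|\ge1$, the vector $\lambda\mathbf Z$ is distributed as $\mathbf Z$ plus independent Gaussian noise. Data processing gives the first inequality. The second follows from
$$H(\lambda\mathbf W+\mathbf Z)\le H(\lambda\mathbf W+\lambda\mathbf Z)=H(\mathbf W+\mathbf Z)+n\log|\lambda|.$$

(b) The two differences equal $\frac1nI(\mathbf W_1;\mathbf W_1+\mathbf W_2+\mathbf W_3+\mathbf Z)$ and $\frac1nI(\mathbf W_1;\mathbf W_1+\mathbf W_2+\mathbf Z)$. Apply data processing.

(c) Let $\mathbf Z'$ be an independent copy of $\mathbf Z$. Since conditioning reduces entropy,
$$H(\mathbf W'+\mathbf Z')+H(\mathbf Z)\le H(\mathbf W'+\mathbf Z',\mathbf W+\mathbf Z)\le H(\mathbf W+\mathbf Z)+H(\mathbf W'-\mathbf W+\mathbf Z'-\mathbf Z).$$
The last term is at most $\frac n2\log\big(2\pi e(\tau^2+2\sigma^2)\big)$. Subtract $2H(\mathbf Z)$ and divide by $n$. ∎

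## Appendix II: Proof of Lemma 3

Let $\mathcal M_t\subset\mathbb R$ be the additive group generated by the monomials of degree at most $t$ in the cross gains. It is free abelian, and its rank is positive and grows at most polynomially in $t$. Hence, for some $t$, the ranks $D$ of $\mathcal M_t$ and $D'$ of $\mathcal M_{t+1}$ satisfy $D'<(1+\eta)D$. Fix a basis $g_1,\dots,g_D$ of $\mathcal M_t$ and a basis $g'_1,\dots,g'_{D'}$ of $\mathcal M_{t+1}$.

For an integer $Q>2$, let
$$\mathcal W=\Big\{\sum_{i=1}^Dz_ig_i:\ z_i\in\{0,\dots,Q-1\}\Big\}.$$
The sets $\mathcal W$ and $\sum_{k\ne j}a_{jk}\mathcal W$ lie in $\mathcal M_{t+1}$. Their elements have coordinates of absolute value at most $C_1Q$ in the basis $(g_i')$, where $C_1\geq1$ does not depend on $Q$. Fix $Q$ so large that
$$(2C_1Q+1)^{D'}\le\Omega^{1+\eta},\qquad\text{where }\Omega=(Q/2)^D,$$
and fix a prime $p>2C_1Q$.

By the Gilbert–Varshamov bound, there is a $\rho>0$ such that, for all large $M$, some linear code in $\mathbb F_p^M$ has minimum distance at least $\rho M$ and at most $2^M$ cosets. One of these cosets contains a set $\mathcal A\subset\{0,\dots,Q-1\}^M$ of size at least $(Q/2)^M$. Put
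$$\mathcal U=\Big\{\sum_{i=1}^Dg_i\mathbf z_i:\ \mathbf z_i\in\mathcal A\Big\}.$$
Then $|\mathcal U|=|\mathcal A|^D\ge\Omega^M$ and $|\mathcal V_j|\le(2C_1Q+1)^{D'M}$, which proves (a).

Consider a nonzero difference of two elements of $\mathcal U$, or of two elements of $\mathcal V_j$. Write it as $\sum_ig_i'\mathbf w_i$ with $\mathbf w_i\in\mathbb Z^M$. Each $\mathbf w_i$ is an integer combination of differences of elements of $\mathcal A$, so it reduces modulo $p$ to a codeword. Its entries have absolute value below $p$. Hence some $\mathbf w_i$ reduces to a nonzero codeword, and the difference has at least $\rho M$ nonzero entries.

Rescale $\mathcal W$, and with it $\mathcal U$, so that $\mathcal W\subset[-1,1]$. The entries of all the above differences lie in a finite set $\mathcal F$ that does not depend on $M$. Define
$$\mathcal H=\{-v/u:\ u,v\in\mathcal F,\ u\ne0\},\qquad\kappa=\min\Big\{\alpha,\ \sqrt\rho\min_{u\in\mathcal F\setminus\{0\}}|u|\Big\}.$$
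Part (b) follows from the bound on the number of nonzero entries. For part (c), apply $|hu+v|\ge|u|\operatorname{dist}(h,\mathcal H)$ on the at least $\rho M$ coordinates where $\mathbf u'-\mathbf u$ is nonzero. ∎

## References

[1] O. Ordentlich and U. Erez, "Interference alignment at finite SNR for time-invariant channels," arXiv:1104.5456, 2011. Journal version: "On the robustness of lattice interference alignment," *IEEE Trans. Inf. Theory*, vol. 59, no. 5, pp. 2735–2759, 2013.

[2] V. R. Cadambe and S. A. Jafar, "Interference alignment and degrees of freedom of the $K$-user interference channel," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[3] R. Etkin and E. Ordentlich, "The degrees-of-freedom of the $K$-user Gaussian interference channel is discontinuous at rational channel coefficients," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[4] A. S. Motahari, S. Oveis-Gharan, M. A. Maddah-Ali, and A. K. Khandani, "Real interference alignment: Exploiting the potential of single antenna systems," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

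[5] Y. Wu, S. Shamai, and S. Verdú, "Information dimension and the degrees of freedom of the interference channel," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[6] G. Bresler, A. Parekh, and D. N. C. Tse, "The approximate capacity of the many-to-one and one-to-many Gaussian interference channels," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[7] O. Ordentlich, U. Erez, and B. Nazer, "The approximate sum capacity of the symmetric Gaussian $K$-user interference channel," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[8] U. Niesen and M. A. Maddah-Ali, "Interference alignment: From degrees of freedom to constant-gap capacity approximations," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[9] J. Zhu and M. Gastpar, "Gaussian multiple access via compute-and-forward," arXiv:1407.8463.

[10] S. H. Lim, C. Feng, A. Pastore, B. Nazer, and M. Gastpar, "Compute-forward for DMCs: Simultaneous decoding of multiple combinations," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

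[11] A. Raja and P. Viswanath, "Diversity-multiplexing tradeoff of the two-user interference channel," arXiv:0905.0385.

[12] C. Akçaba and H. Bölcskei, "Diversity-multiplexing tradeoff in fading interference channels," arXiv:0905.0721.

[13] V. R. Cadambe and S. A. Jafar, "Parallel Gaussian interference channels are not always separable," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[14] J. Zhu, S. H. Lim, and M. Gastpar, "Communication versus computation: Duality for multiple access channels and source coding," arXiv:1707.08621.

[15] Y. Meyer, *Algebraic Numbers and Harmonic Analysis*. North-Holland, 1972.

[16] C. Ling and J.-C. Belfiore, "Achieving AWGN channel capacity with lattice Gaussian coding," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[17] A. Campello, D. Dadush, and C. Ling, "AWGN-goodness is enough: Capacity-achieving lattice codes based on dithered probabilistic shaping," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

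[18] C. L. Siegel, "A mean value theorem in geometry of numbers," *Ann. of Math.*, vol. 46, 1945.

[19] C. A. Rogers, "Mean values over the space of lattices," *Acta Math.*, vol. 94, 1955.

[20] M. Madiman, "On the entropy of sums," in *Proc. IEEE Information Theory Workshop*, 2008.
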